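# A Short Proof of the Budget Guarantees for Threshold-Adaptive Event-Triggered MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shi, Jones, and Malikopoulos regulate the update rate of event-triggered model predictive control (MPC) by feedback on the trigger threshold. They assume a bounded prediction error, available input plans, and a target period $\alpha$ between one step and the interval cap. They then show that the average period converges to $\alpha$, and that a suitable initial threshold keeps it on a chosen side of $\alpha$. We give a short proof of their full theorem, with the same constants. One error reading per cycle gives the direction of the threshold update, so each new threshold lies between the old one and a point of a fixed interval. Both threshold bounds follow together, without dividing the threshold axis into regions. The proof needs the error bound only for the first $\lfloor\alpha\rfloor$ steps of each cycle, instead of $\lceil\alpha\rceil$.

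## I. Introduction

### A. Background

An event-triggered predictive controller follows a stored plan until a monitored error exceeds a threshold. How often it replans therefore depends on the disturbances it meets. Zhu, Shi, Jones, and Malikopoulos [1] control this frequency by moving the threshold up after a short cycle and down after a long one. Their main result [1, Theorem 1] confines the threshold to an explicit interval and gives three guarantees on the average period. Most of its proof is spent on the confinement, which is the part we simplify.

### B. Related Work

*1) Update budgets in event-triggered MPC:* The proof in [1] is the only earlier proof of this theorem known to us. It divides the threshold axis into three regions and bounds the next threshold from both sides in each. It then combines these bounds over a second division into three regions. Its authors relate the feedback rule to disturbance-adaptive MPC [2].

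*2) Online calibration:* The scheme of bounding an adaptive parameter and then summing its updates appears in Gibbs and Candès [3, Lemma 4.1 and Proposition 4.1]. It was extended to bounded losses in [4] and to decisions in [5]. We keep this scheme, as does [1].

The shortest boundedness proofs we know in this literature treat one endpoint at a time. They use a contradiction [3], a two-case induction [6, Proposition 2], or the fact that an outward step must start inside a barrier [7, Theorem B.1].

The closest idea to ours is the quantile tracker of Angelopoulos, Candès, and Tibshirani [6], which by definition steps toward an observed score. Wu et al. [8, Proposition 1] branch on this comparison of score and threshold, and [9] studies inward-pointing updates in general. We identify an error reading that acts as such a score for the event trigger, and replace the endpoint arguments by a single betweenness relation. No cited result is used in the proofs.

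### C. Contributions and Organization

This note provides:

1. A self-contained proof of all of [1, Theorem 1], under its original assumptions, from one sign inequality.
2. The same conclusions when the error is bounded only over the first $\lfloor\alpha\rfloor$ steps of each cycle.

Section II fixes the notation and the aims. Section III gives the proof and compares it with earlier arguments. Sections IV and V return to the two applications of [1], and Section VI concludes.

## II. Preliminaries and Problem Formulation

We work in the setting of [1]. The plant is

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad \|w_k\|\le\gamma .$$

An MPC problem is solved at event times $0=k_0<k_1<\cdots$. The solution at $k_i$ is an $N$-step input plan, which is applied during cycle $i$. This cycle lasts $\Delta_{i+1}=k_{i+1}-k_i$ steps. Let $\hat x(k\mid k_i)$ be the disturbance-free trajectory from $x_{k_i}$ under the plan. The monitored error is

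$$e_i(k)=\|x_k-\hat x(k\mid k_i)\| .$$

For a real target period $\alpha\ge1$, the aims are

$$
\begin{aligned}
&\text{Aim 1:}\quad k_i/i\to\alpha\ \text{ as } i\to\infty,\\
&\text{Aim 2:}\quad k_i/i\ge\alpha\ \text{ for all } i\ge1,\\
&\text{Aim 3:}\quad k_i/i\le\alpha\ \text{ for all } i\ge1.
\end{aligned}
$$

## III. Budget Guarantees from One Error Reading

### A. Trigger and threshold update

Fix an integer cap $N_{\max}$, a finite gain $\eta>0$, and an initial threshold $\varepsilon_0\in\mathbb R$. Algorithm 1 of [1] ends a cycle at the first strict crossing of the threshold, or at the cap:

$$
\Delta_{i+1}=\min\{\,j\ge1:\ e_i(k_i+j)>\varepsilon_i\ \text{ or }\ j=N_{\max}\,\}. \tag{1}
$$

It then sets

$$
\varepsilon_{i+1}=\varepsilon_i+d_i,\qquad d_i=\eta(\alpha-\Delta_{i+1}). \tag{2}
$$

The threshold may be negative.

### B. Assumption and main theorem

**Assumption 1.** Each event yields an executable plan of at least $N_{\max}$ steps. There is a finite $\varepsilon_{\max}\ge0$ such that, in every cycle $i$,

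$$
0\le e_i(k_i+j)\le\varepsilon_{\max},\qquad 1\le j\le\lceil\alpha\rceil. \tag{3}
$$

Put

$$L=\eta(\alpha-N_{\max}),\qquad U=\varepsilon_{\max}+\eta(\alpha-1).$$

**Theorem 1** (Zhu, Shi, Jones, and Malikopoulos [1]). *Let Assumption 1 hold, with $1\le\alpha\le N_{\max}\le N$ and $0<\eta<\infty$. Then (1)–(2) achieve*

1. *Aim 1 for all $\varepsilon_0\in\mathbb R$;*
2. *Aim 2 whenever $\varepsilon_0\ge U$;*
3. *Aim 3 whenever $\varepsilon_0\le L$.*

*In addition, for all $i\ge0$,*

$$
\min(\varepsilon_0,L)\le\varepsilon_i\le\max(\varepsilon_0,U). \tag{4}
$$

*Proof.* Let $z_i=e_i\bigl(k_i+\min(\Delta_{i+1},\lfloor\alpha\rfloor)\bigr)$ be the last error read in cycle $i$ up to time $k_i+\alpha$. If $z_i>\varepsilon_i$, this reading ends the cycle, so $\Delta_{i+1}\le\alpha$. Otherwise the cycle runs past step $\lfloor\alpha\rfloor$ or ends at the cap, so $\Delta_{i+1}\ge\alpha$. Thus

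$$
d_i\,(z_i-\varepsilon_i)\ge0. \tag{5}
$$

The two factors in (5) are the successive differences of the three numbers $\varepsilon_i,\ \varepsilon_{i+1},\ z_i+d_i$. Hence $\varepsilon_{i+1}$ lies between $\varepsilon_i$ and $z_i+d_i$. By (3) and $1\le\Delta_{i+1}\le N_{\max}$,

$$
z_i+d_i\in[0,\varepsilon_{\max}]+[\eta(\alpha-N_{\max}),\,\eta(\alpha-1)]=[L,U]. \tag{6}
$$

The threshold therefore never leaves the smallest interval containing $\varepsilon_0$ and $[L,U]$, which is (4).

Summing (2) gives $\eta(k_i-\alpha i)=\varepsilon_0-\varepsilon_i$. For $i\ge1$, (4) then reads

$$
\frac{\min(0,\varepsilon_0-U)}{\eta i}\ \le\ \frac{k_i}{i}-\alpha\ \le\ \frac{\max(0,\varepsilon_0-L)}{\eta i}. \tag{7}
$$

Both bounds tend to zero, the left one vanishes if $\varepsilon_0\ge U$, and the right one vanishes if $\varepsilon_0\le L$. These are Aims 1–3. ∎

The proof covers ties, negative thresholds, and the extreme targets $\alpha=1$ and $\alpha=N_{\max}$ as written. Equation (6) also explains the constants: $[L,U]$ is the range of the error plus the range of the step.

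**Remark 1** (Comparison with earlier arguments). The barrier method of [3], [6], [7] can be transferred to (1)–(2), and it is already shorter than the proof in [1]. For the upper endpoint, one shows that a threshold at or above $\varepsilon_{\max}$ cannot rise, and that a smaller one cannot jump past $U$. For the lower endpoint, one shows that a negative threshold cannot fall, and that a nonnegative one cannot drop below $L$.

All three proofs draw two implications from the trigger rule, and all three sum (2). They differ in the invariance step that connects these parts.

| Argument | Cases in the invariance step | Treatment of the endpoints |
|---|---|---|
| Proof in [1] | three regions, then three positions relative to $[L,U]$ | two bounds in each region |
| Transferred barrier method | two for each endpoint | two separate arguments |
| Proof above | none | one inclusion, (6) |

Here the two implications merge into (5), and the rest of the proof has no case distinction. The gain over the barrier method is mainly in structure, since that method is also brief.

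### C. A shorter window for the error bound

**Corollary 1.** *Theorem 1 remains true if (3) is required only for $1\le j\le\lfloor\alpha\rfloor$, with all other hypotheses unchanged.*

*Proof.* The bound (3) was applied only to $z_i$, which is read at a step in $\{1,\dots,\lfloor\alpha\rfloor\}$. ∎

## IV. Case I: The Nonlinear Benchmark

The benchmark in [1, Section IV] has $|u|\le0.1$, $\|w_k\|_\infty\le0.1$, and

$$
f(x,u)=\begin{pmatrix}0.55-0.6u&0.12+u\\ u&0.67-0.8u\end{pmatrix}x+\begin{pmatrix}0.01\\0.15\end{pmatrix}u .
$$

The absolute row sums of the matrix are at most $0.85$. In the maximum norm, the error within a cycle thus satisfies $e_i(k+1)\le0.85\,e_i(k)+0.1$ with $e_i(k_i)=0$. It follows that

$$e_i(k_i+j)\le\tfrac23\,(1-0.85^{\,j}).$$

Take $\alpha=5.5$, $\eta=0.01$, and $N=N_{\max}=15$, as in [1]. The six-step bound used there gives $U\approx0.4602$. By Corollary 1, five steps suffice. Provided plans remain available, every $\varepsilon_0\ge0.4159$ therefore guarantees Aim 2.

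## V. Case II: The Coverage Trigger

For multi-agent coverage, [1] replaces $e_i$ by a statistic $s_i$. It is the largest of three distances over all agents: the displacement since the last event, the deviation from the predicted position, and the shift of the density-weighted centroid of the cell assigned at that event. The following recovers the budget guarantees in [1, Corollary 1] with the shorter window.

**Corollary 2.** *Use $s_i$ in (1), and keep the parameter and plan hypotheses of Theorem 1. Suppose that $s_i(k_i+j)\le E_{\rm cov}<\infty$ for all $i$ and $1\le j\le\lfloor\alpha\rfloor$. Then the conclusions of Theorem 1 and the bound (7) hold with $\varepsilon_{\max}=E_{\rm cov}$.*

*Proof.* Define $z_i$ from $s_i$. Inequality (5) depends only on (1)–(2), and (6) needs only $0\le z_i\le E_{\rm cov}$. The rest of the proof does not involve the statistic. ∎

## VI. Conclusion

The adaptive threshold of [1] never steps away from the last error read by the target time. When that reading is bounded, each update lands between the old threshold and a point of $[L,U]$, and summing the updates gives all three budget guarantees. As in [1], these guarantees concern timing only. Feasibility, constraint satisfaction, and stability must be established for the inner MPC.
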